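# Dinner Party Seating on Paths and Cycles Is Fixed-Parameter Tractable in the Number of Guest Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A host must seat $n$ agents from $k$ classes along a path or around a cycle, so that nobody envies anybody (envy-freeness) or so that no two agents envy each other (stability). Berriaud, Constantinescu and Wattenhofer solve both problems in time $n^{O(k^3)}$. We remove $k$ from the exponent of $n$. For arbitrary preference values, we solve envy-freeness in time $2^{O(k\log k)}L^{O(1)}$ and stability in time $2^{O(k^3)}L^{O(1)}$, where $L$ is the input length with class sizes in binary. Both problems remain fixed-parameter tractable on grids if the number of rows is a second parameter. We then study the exponent for stability on paths and cycles. Under the Satisfiability Hypothesis, $k^3$ cannot be lowered to $k^{2-\varepsilon}$, which separates stability from envy-freeness. Under a stronger hypothesis about nondeterministic exponential time, it cannot be lowered to $k^{3-\varepsilon}$. With advice depending only on $k$, however, exponent $O(k^2\log k)$ suffices to decide existence.

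**Keywords:** Hedonic Games · Stability · Parameterized Complexity

## 1 Introduction

The replies to your invitation keep coming in. You had planned for twenty guests, and now there will be two thousand! Luckily, they are still the same few kinds of people: some talk, some listen, and some came for the food. Has seating them peacefully become any harder?

We consider this question in the model of Berriaud, Constantinescu and Wattenhofer [4]. Guests sit on a path or a cycle, and each guest adds up their values for their neighbors. A guest envies another if trading seats would raise this sum. An arrangement is *envy-free* if there is no envy, and *stable* if there is no mutual envy.

Deciding whether such arrangements exist is NP-hard [4,6]. The main algorithmic result of [4] (Theorems 4 and 5 there) is that both problems become polynomial when the guests fall into a fixed number $k$ of classes. That algorithm searches $n^{O(k^3)}$ states, so the degree of the polynomial grows with $k$. It also treats the two notions alike, which leaves open whether one is harder than the other.

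| Problem | Table | Upper bound | Impossible for every $\varepsilon>0$ |
|---|---|---|---|
| EF | path, cycle | $2^{O(k\log k)}$ | $2^{O(k^{1-\varepsilon})}$ under SH (follows from [4]) |
| STA | path, cycle | $2^{O(k^3)}$ | $2^{O(k^{2-\varepsilon})}$ under SH; $2^{O(k^{3-\varepsilon})}$ under scaled SH |
| STA, deciding with advice | path, cycle | $2^{O(k^2\log k)}$ | $2^{O(k^{2-\varepsilon})}$ under non-uniform SH |
| EF | grid, $\ell$ rows | $2^{O(\ell k\log k)}$ | |
| STA | grid, $\ell$ rows | $2^{O(k^5+\ell k\log k)}$ | |

*Table 1: Running times for envy-freeness (EF) and stability (STA), omitting factors polynomial in the input length. The Satisfiability Hypothesis (SH) and its two variants are defined in Section 3.*

**Our Contribution.** Table 1 summarizes the results. Both problems are fixed-parameter tractable in $k$, and the dependence on the number of guests is only polylogarithmic (Theorem 3). The algorithms extend to grids (Theorem 4) and to non-additive utilities. Two-row tables and non-additive utilities were both proposed for future work in [4].

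For envy-freeness our exponent is nearly linear in $k$, which is essentially optimal under SH. Stability is different: $k$ classes can encode a coloring problem with $\Omega(k^2)$ edges (Theorem 6). Reductions from satisfiability are unlikely to give substantially more (Theorem 7). Nevertheless, $k$ classes can simulate about $k^3$ steps of a nondeterministic computation on a short input (Theorem 9). The lower bounds use an unbounded number of preference values, including negative ones, so they do not cover binary preferences.

**Appendix.** The appendix proves Theorem 7 and a standard encoding lemma for Turing machines.

## 2 Related Work

Seat arrangement on graphs was introduced by Bodlaender et al. [5]. Ceylan, Chen and Roy [6] prove hardness on paths and cycles. They also study two other parameters: the number of non-isolated seats and the number of nonzero values per agent. Kawase and Miyazaki [12] prove NP-completeness on grids with any fixed number of rows, and Aziz et al. [2] study swaps between neighbors only. To our knowledge, the bound of [4] in terms of classes has not been improved before. We reuse two ideas from [4]: treating adjacent and non-adjacent swaps separately, and viewing a path as a cycle with one indifferent agent.

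Our algorithms look for a walk with prescribed letter counts in a digraph with $Q$ nodes. This is the membership problem for Parikh images, which is polynomial for fixed $k$ by work of Kopczyński and To [13]. The bound in [19] is $2^{O(k^2\log(kQ))}$, up to a polylogarithmic factor in $n$. Together with our Lemma 1, such tools would give fixed-parameter tractability with larger exponents. To obtain the stated bounds, we repeatedly halve the target counts, as Jansen and Rohwedder [10] do for integer programs. Necklace splitting [1,7] keeps the two halves simple.

In the lower bounds, the device of a widely disliked agent who is shielded by admirers is taken from [12], which builds on [4,6]. We use a hierarchy of such agents. We also borrow harmonious colorings [9], periodic formulas [14] and lossy counters [15].

## 3 Preliminaries

An instance has $k\ge2$ classes of sizes $n_1,\dots,n_k$, which sum to $n$, and a seating graph on $n$ vertices. An agent of class $b$ has a rational value $p_b(a)$ for every other agent of class $a$. An *arrangement* is a bijection between agents and seats. An agent's *utility* is the sum of their values for their neighbors. An agent *envies* another if swapping the two strictly increases the first agent's utility. Two agents who envy each other form a *blocking pair*.

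The input consists of the values and the class sizes, in binary, and $L$ denotes its length. Since $n$ may be exponential in $L$, our algorithms return a *compressed* arrangement. This is a list of rules that builds the sequence of classes by concatenation. It can be written out seat by seat in additional time polynomial in $n$.

The Exponential Time Hypothesis has recently been refuted (see [16]), so we use the older hypothesis of Stearns and Hunt [17], and two stronger forms of it.

- **SH.** For no $\varepsilon>0$ can CNF-SAT on inputs of length $N$ be solved in time $O(2^{N^{1-\varepsilon}})$.
- **Non-uniform SH.** The same holds with circuit size in place of time.
- **Scaled SH.** For no $\varepsilon>0$ is $\mathrm{NTIME}(2^s)\subseteq \mathrm{DTIME}\big(2^{2^{(1-\varepsilon)s}}\big)$, where $s$ denotes the input length.

The last name is ours, and the assumption is less standard. It implies SH, by writing out all shifts of the formula in Lemma 8. We do not know the converse. Subexponential simulations of nondeterministic machines have been announced [18], but scaled SH only forbids saving a fixed power in the exponent.

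The textbook reductions turn a CNF of length $N$ into instances of 3-Coloring and of directed Hamiltonian Cycle or Path with $O(N)$ vertices and edges. The hardness proofs for envy-freeness in [4] use three agents per vertex. Hence SH already excludes time $2^{O(k^{1-\varepsilon})}L^{O(1)}$ for envy-freeness.

## 4 Fixed-Parameter Tractability for $k$-Class Preferences

Envy can connect seats that are far apart. We first show that a small guess makes it locally checkable. We then solve the remaining counting problem.

### 4.1 Making Envy Local

Let the seating graph have maximum degree $\Delta\le4$. A *type* is a class together with a multiset of at most $\Delta$ classes, so there are $O(k^{\Delta+1})$ types. The type of a seat consists of the class of its occupant and the classes of its neighbors. Write $u_b(\tau)$ for the sum of $p_b$ over the multiset of $\tau$.

If $\tau$ has occupant class $b$, write $\tau\to\tau'$ when $u_b(\tau')>u_b(\tau)$. For non-adjacent seats this is exactly envy. For envy-freeness, we say that $\tau$ *conflicts with* $\tau'$ if $\tau\to\tau'$. For stability, we require both $\tau\to\tau'$ and $\tau'\to\tau$. No type conflicts with itself.

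A *cap* is a function $\mu$ from types to $\{0,\dots,\Delta,\infty\}$. Its *weight* $\mathrm{wt}(\mu)$ is the product of $\mu(\tau)+1$ over the types with $\mu(\tau)<\infty$. An arrangement *obeys* $\mu$ if:

- **(C1)** every type $\tau$ occurs at most $\mu(\tau)$ times;
- **(C2)** whenever a seat has type $\tau$ and $\tau$ conflicts with $\tau'$, exactly $\mu(\tau')$ of the adjacent seats have type $\tau'$;
- **(C3)** there is no envy (respectively, no blocking pair) between adjacent seats.

**Lemma 1.** *An arrangement that obeys some cap is envy-free (respectively, stable). Conversely, one can list a family of caps such that every envy-free (respectively, stable) arrangement obeys one of them. For envy-freeness, the family has $k^{O(k)}$ members, each of weight $2^{O(k)}$. For stability, the number of members and their weights are $2^{O(k^{\Delta+1})}$.*

*Proof.* By (C1) and (C2), if a seat's type conflicts with $\tau'$, then all seats of type $\tau'$ are adjacent to it. Hence there is no violation between non-adjacent seats, and (C3) covers the adjacent ones.

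For stability, list all caps. Given a stable arrangement, let $\mu(\tau')$ be the number of occurrences of $\tau'$ if this is at most $\Delta$, and $\infty$ otherwise. If a seat's type conflicts with $\tau'$, stability forces all occurrences of $\tau'$ to be adjacent to that seat. This gives (C2), and the other two conditions are immediate.

Now take an envy-free arrangement. For each class $b$, let $\theta_b$ be the $(\Delta+1)$-st largest value of $u_b$ over all seats, counted with multiplicity. Every agent of class $b$ has utility at least $\theta_b$, because one of the best $\Delta+1$ seats is either their own or not adjacent to theirs.

Put $\mu(\tau')=\infty$ if $u_b(\tau')\le\theta_b$ for all $b$. Otherwise, let $\mu(\tau')$ be the number of occurrences of $\tau'$. Suppose that a seat has type $\tau$ and occupant class $b$, and that $\tau\to\tau'$. Then $u_b(\tau')>\theta_b$, so $\mu(\tau')$ is the number of occurrences of $\tau'$. By envy-freeness, all of them are adjacent to the seat. Thus the arrangement obeys $\mu$.

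Each threshold is exceeded by at most $\Delta$ seats. The finite values of $\mu$ therefore sum to at most $\Delta k$, and $\mathrm{wt}(\mu)\le2^{\Delta k}$. Moreover, $\mu$ is determined by $k$ types attaining the thresholds and a list of at most $\Delta k$ further types. We enumerate these $k^{O(k)}$ choices. ∎

### 4.2 Walks with Prescribed Letter Counts

We use the necklace splitting theorem [1,7]: *if beads of $d$ colors lie on a line and each color occurs an even number of times, then with at most $d$ cuts the pieces can be divided into two shares, each holding half the beads of every color.* If some colors occur an odd number of times, we disregard one bead of each such color while cutting. Each share then holds half of every color, rounded up or down.

**Lemma 2.** *Consider a digraph with $Q$ nodes, each carrying a type and a letter from $\{1,\dots,k\}$, and let $\mu$ be a cap. Call a walk* exact *if, counting repetitions, it has $n_b$ nodes of each letter $b$ and at most $\mu(\tau)$ nodes of each type $\tau$. In time $(kQ)^{O(k)}(\mathrm{wt}(\mu)\log 2n)^{O(1)}$, one can find all pairs of first and last nodes of exact walks, with a compressed walk for each pair.*

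*Proof.* A *bundle of level $j$* is a list of at most $2k+2$ nonempty walks that together contain

- either $\lfloor n_b/2^j\rfloor$ or $\lceil n_b/2^j\rceil$ nodes of each letter $b$, and
- at most $\mu(\tau)$ nodes of each type $\tau$.

Its *signature* records the first and last node of each walk, the total count of each letter, and the total count of each type with a finite cap. There are at most $(Q^2+1)^{2k+2}\,2^k\,\mathrm{wt}(\mu)$ signatures per level.

We claim that every bundle of level $j$ arises from two bundles of level $j+1$ by ordering their walks and concatenating some consecutive ones. Write its walks on a line, color each node by its letter, and put a marker of color $k+1$ before each walk. Split this necklace with at most $k+1$ cuts, which break the walks into subwalks.

Halving and rounding a count allowed at level $j$ gives a count allowed at level $j+1$. Each share respects $\mu$, because the whole bundle does. Finally, each subwalk starts directly after a cut or directly after a marker of its own share. A share has at most $k+1$ markers, and hence at most $2k+2$ subwalks. This proves the claim.

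We compute the signatures of all bundles, in decreasing order of level. At level $\lceil\log_2n\rceil$ a bundle has at most $k$ nodes, and we enumerate all bundles. To obtain level $j$, take every pair of signatures of level $j+1$ and try all of the at most $(4k+4)!\,2^{4k+4}$ ways to order and concatenate their walks. Keep a result if every concatenation follows an arc and the result is a bundle of level $j$. This test and the new signature depend only on the two old signatures and the chosen way of combining them. By the claim, no signature is missed.

The exact walks are the bundles of level $0$ that consist of one walk. Storing one derivation for each signature gives the compressed walks. ∎

### 4.3 The Algorithms

**Theorem 3.** *For $k$-class preferences with arbitrary rational values, on a path or a cycle, one can compute a compressed envy-free arrangement in time $2^{O(k\log k)}L^{O(1)}$ and a compressed stable arrangement in time $2^{O(k^3)}L^{O(1)}$, or report that none exists.*

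**Theorem 4.** *On a grid with $\ell$ rows, the same tasks take time $2^{O(\ell k\log k)}L^{O(1)}$ and $2^{O(k^5+\ell k\log k)}L^{O(1)}$, respectively. For two rows, the second bound improves to $2^{O(k^4)}L^{O(1)}$.*

*Proof of both theorems.* We start with grids, a path being the case $\ell=1$. Fix a cap $\mu$ from Lemma 1 and number the seats column by column. All seats within distance two of seat $t$ have numbers between $t-2\ell$ and $t+2\ell$.

A *window* is a string of $4\ell+1$ symbols together with the row of its central position. Each symbol is a class or a blank, where a blank stands for a missing seat. A window determines the type of its central seat, and whether (C2) and (C3) hold at that seat.

Form a digraph whose nodes are the windows with a non-blank center at which (C2) and (C3) hold. The letter of a node is its central class. There is an arc from one window to another if the last $4\ell$ symbols of the first are the first $4\ell$ symbols of the second, and the row advances by one modulo $\ell$. The digraph has $Q\le\ell(k+1)^{4\ell+1}$ nodes.

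Up to renaming agents within classes, arrangements obeying $\mu$ are precisely the exact walks that start in row $1$ with $2\ell$ blanks on the left and end in row $\ell$ with $2\ell$ blanks on the right.

For a cycle with $n\ge5$, take $\ell=1$ and use no blanks. Arrangements obeying $\mu$ are now the exact walks whose last node has an arc to their first node. Smaller cycles are solved by enumeration.

Apply Lemma 2 to every cap in the family. We have $(kQ)^{O(k)}=2^{O(\ell k\log k)}$. The bounds follow from Lemma 1, since $\Delta\le2$ for paths and cycles, $\Delta\le3$ for two rows, and $\Delta\le4$ in general. ∎

The proofs never use additivity. Both theorems thus hold whenever each class has a utility function, given as a table, on multisets of neighboring classes. One example is the minimum of the values for the neighbors.

## 5 Lower Bounds for Stability

Stability does not prohibit one-sided envy, which makes it awkward to force agents into prescribed seats. We build one gadget for this purpose and use it in two reductions.

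### 5.1 Tracks

A *track* is a digraph on nodes $1,\dots,\nu$ with labels from a set $\Sigma$, together with non-negative integer *base values* $q_b(a)$ for $a,b\in\Sigma$. We require the following.

- **(T1)** There is a start node without incoming arcs and a different end node without outgoing arcs. Their labels $S$ and $E$ occur nowhere else, and $q_S=q_E=0$.
- **(T2)** The labeling is *harmonious*: the ends of an arc have different labels, and no two arcs have the same unordered pair of labels.

A *route* is the label sequence $w_0,\dots,w_r$ of a walk from the start to the end. Positions $1,\dots,r-1$ are *inner*. Inner positions $i$ and $j$ have a *long clash* if
$$q_{w_i}(w_{j-1})+q_{w_i}(w_{j+1})>q_{w_i}(w_{i-1})+q_{w_i}(w_{i+1})$$
and the same holds with $i$ and $j$ exchanged. Inner positions $i$ and $i+1$ have a *short clash* if
$$q_{w_i}(w_{i+2})>q_{w_i}(w_{i-1})\quad\text{and}\quad q_{w_{i+1}}(w_{i-1})>q_{w_{i+1}}(w_{i+2}).$$
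A route without clashes is *calm*. Our last requirement on a track is:

- **(T3)** Consecutive positions of a route never have a long clash.

**Lemma 5.** *Suppose we are given a track and a number $\Lambda\ge1$ such that, if a calm route exists, then one exists with at most $\Lambda$ positions. In time polynomial in $\Lambda$ and the size of the track, one can construct an instance with $O(|\Sigma|)$ classes and $O(|\Sigma|^2\Lambda)$ agents that has a stable arrangement if and only if a calm route exists. This holds for both cycles and paths.*

*Proof.* We begin with cycles.

*Construction.* For $b\in\Sigma\setminus\{S,E\}$, define a function $f_b$ on classes as follows:

- $f_b(a)=-v$ if an arc $(u,v)$ has labels $(a,b)$;
- $f_b(a)=v$ if an arc $(v,u)$ has labels $(b,a)$.

This is well defined by (T2). Let $F$ be a new class of *fillers*. Put $f_S(a)=-1$ if $a$ labels an out-neighbor of the start node, and $f_S(a)=1$ for all other $a\in\Sigma\cup\{F\}$. All values of these functions that have not been specified are zero. An agent of class $b\in\Sigma\setminus\{E\}$ is *balanced* if $f_b$ sums to zero over their two neighbors.

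For each $b\in\Sigma\setminus\{E\}$, introduce a positive and a negative *judge*. Call the judges $J_1,\dots,J_h$; each forms a class of its own. Give each $J_i$ a class $G_i$ of two *guards*, and add one further agent $Z$. With $c=4h+3$, class $S$ has $c$ agents and every other class in $\Sigma$ has $c\Lambda$. There are as many fillers as other agents.

Let $H$ be one more than the maximum of $\nu$ and all base values, and put $H_i=4^{h+1-i}H$. The preferences are as follows, with all unlisted values zero.

- Class $b\in\Sigma$ values $a\in\Sigma$ at $q_b(a)$. If $b\ne E$, it values $Z$ and the guards of its own two judges at $H$.
- The positive judge of $b$ values $a\in\Sigma\cup\{F\}$ at $f_b(a)$. The negative judge values it at $-f_b(a)$.
- Judge $J_i$ is valued at $H_i$ by $G_i$, at $1$ by $J_1,\dots,J_{i-1}$, at $0$ by $Z$, and at $-H_i$ by everyone else.

In particular, $Z$ is indifferent. Also, every value for an agent other than $J_1,\dots,J_i$ has absolute value at most $H_i/4$.

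*From a stable arrangement to a calm route.* We first show, by induction on $i$, that both neighbors of $J_i$ lie in $G_i\cup\{Z\}$. Suppose that a neighbor $X$ does not. By induction, $X$ is not an earlier judge, so $X$ values $J_i$ at $-H_i$. There are two cases.

1. Suppose $X$ is adjacent to some $J_j$ with $j<i$. Then $X\in G_j$, and the seats read $Y,J_j,X,J_i$ with $Y\in G_j\cup\{Z\}$. If $J_j$ and $X$ swap, then $J_j$ gains $1$ and $X$ gains $H_i$.
2. Suppose $X$ is adjacent to no earlier judge. Some guard $g\in G_i$ is not adjacent to $J_i$, and by induction $g$ is not adjacent to an earlier judge either. If $X$ and $g$ swap, the utility of $X$ goes from at most $-3H_i/4$ to at least $-H_i/2$. That of $g$ goes from at most $H_i/2$ to at least $3H_i/4$.

Both cases give a blocking pair, which completes the induction. Consequently, every judge has utility $0$, and no agent from $\Sigma$ sits next to a judge.

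Next, consider an agent of class $b\in\Sigma\setminus\{E\}$ with at least one neighbor from $\Sigma\cup\{F\}$. This agent has utility less than $2H$, and would get $2H$ in the seat of either judge of $b$. If the agent were not balanced, one of these two judges would gain from the swap as well. Hence every such agent is balanced.

The guards and $Z$ have at most $4h+2$ neighbors in total, so some agent of class $S$ has both neighbors from $\Sigma\cup\{F\}$. This agent is balanced, so one of its neighbors carries the label of an out-neighbor of the start node. Move along the table in that direction.

Suppose the last two agents carry the labels of an arc $(u,v)$, where $v$ has label $b$ and is not the end node. The second of them is balanced, and the first contributes $-v$ to its sum. So the next agent contributes $+v$, and hence carries the label of an out-neighbor of $v$. This process meets only agents from $\Sigma$, so it cannot go around the whole table. It therefore reaches the end node.

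We have found a route on consecutive seats. By (T3), any clash in it would be a blocking pair, so it is calm.

*From a calm route to a stable arrangement.* Take a calm route with at most $\Lambda$ positions, and form the following groups:

- $c$ copies of the route, which use all agents of class $S$;
- each remaining agent from $\Sigma$, alone;
- each judge, between its two guards;
- the agent $Z$, alone.

Seat the groups around the table with at least one filler between consecutive groups. The guards, the fillers and $Z$ have their maximum possible utility. Judges have utility $0$ and would get $0$ in each other's seats.

An agent of class $b\in\Sigma$ has non-negative utility, so the only judges it can envy are those of $b$. If $b$ has judges, the agent is balanced: its sum is $-v+v$ at an inner position, $1-1$ at the start of a route, and $0+0$ when alone. So these judges do not envy it.

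Only base values matter for swaps between agents from $\Sigma$. Agents of classes $S$ and $E$ gain nothing from such swaps, and the seat of a lone agent is worth $0$. A blocking pair must therefore occupy two inner positions, in the same copy or in different copies. This would be a clash, so the arrangement is stable.

*Paths.* Delete $Z$, and subtract from all values of each class $b$ its former value $p_b(Z)$. Cutting the cycle at $Z$ matches cycle arrangements, up to rotation, with path arrangements. The utility of class $b$ drops by $2p_b(Z)$ in every seat, including the two ends. Since $Z$ never belongs to a blocking pair, stability is preserved in both directions. ∎

### 5.2 A Quadratic Lower Bound

A seat has two neighbors, so $k$ classes can give about $k^2$ seats different names. We assign a name to each edge of a graph and let its endpoints compare colors there.

**Theorem 6.** *For both paths and cycles, 3-Coloring on graphs with $m$ edges reduces in polynomial time to the existence of a stable arrangement with $O(\sqrt m)$ classes and polynomially many agents. Hence, under SH, existence cannot be decided in time $2^{O(k^{2-\varepsilon})}(n+L)^{O(1)}$ for any $\varepsilon>0$.*

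*Proof.* Remove isolated vertices and let $K=\lceil\sqrt m\rceil$. Give the edges distinct names $(i,j)\in\{0,\dots,K-1\}^2$, and call the two ends of each edge side $0$ and side $1$. Number the vertex-edge incidences by $t=1,\dots,2m$, keeping those of each vertex consecutive. Incidence $t$ has vertex $v_t$, edge $(i_t,j_t)$ and side $\sigma_t$.

Choose numbers $\rho_t$ that differ for any two incidences with the same pair $(j_t,\sigma_t)$, and for any two with the same pair $(i_{t+1},\sigma_{t+1})$. Each $\rho_t$ must differ from at most $2K-2$ others, so a greedy choice uses at most $2K$ values.

For each $t$ and each color $x\in\{1,2,3\}$, create a directed path on four nodes with labels
$$A(i_t,\sigma_t,x),\qquad B(i_t+j_t,\sigma_t,x),\qquad C(j_t,\sigma_t,x),\qquad D(\rho_t,x).$$
For $t<2m$, join the last node of path $(t,x)$ to the first node of path $(t+1,y)$ if $x=y$ or $v_t\ne v_{t+1}$. Join the start node to all paths with $t=1$, and all paths with $t=2m$ to the end node.

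There are $O(K)$ labels. The two labels of an arc determine its index $t$ and its colors, so (T2) holds. Every route has $8m+2$ positions, and the routes correspond to the assignments of colors to vertices.

Only $B$-labels have nonzero base values. A label $B(\cdot,\sigma,x)$ values $C(j,\cdot,\cdot)$ at $2j$. It values $A(i,\sigma',y)$ at $2Ki$, plus a bonus of $1$ if $\sigma'\ne\sigma$ and $y=x$. Two $B$-labels are never consecutive, so (T3) holds and there are no short clashes.

The $B$-position of incidence $t$ values its own neighbors at $2(Ki_t+j_t)$. It values the neighbors of the $B$-position of $t'$ at $2(Ki_{t'}+j_{t'})$, plus a possible bonus. Both can gain only if the two names agree and both bonuses apply. Thus long clashes correspond exactly to monochromatic edges, and calm routes to proper colorings. Lemma 5 completes the reduction. An algorithm as in the statement would solve 3-Coloring in time $2^{O(m^{1-\varepsilon/2})}m^{O(1)}$, contradicting SH. ∎

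There is an obstacle to going further by this method: the preferences contain only $O(k^2\log k)$ bits of relevant information. The appendix turns this into the following result.

**Theorem 7.** *For every $k$ there is an advice string of length $2^{O(k^2\log k)}$, given which the existence of a stable arrangement on a path or a cycle can be decided in time $2^{O(k^2\log k)}L^{O(1)}$ for all $k$-class instances.*

By Theorem 6, this exponent cannot be lowered to $O(k^{2-\varepsilon})$ under non-uniform SH. In the other direction, a polynomial-time reduction from CNF-SAT to instances with $O(N^{1/2-\varepsilon})$ classes would refute non-uniform SH. To reach the exponent $3$, we therefore start from a succinctly described problem.

### 5.3 A Cubic Lower Bound

A *periodic formula* consists of a number $T$, written in binary, and a CNF $\Phi$ whose literals are triples $(\delta,j,\beta)$ with $0\le\delta<T$ and $\beta\in\{0,1\}$. Let $W$ be a table of bits with rows $0,\dots,2T-1$. The literal $(\delta,j,\beta)$ is *true at $z$* if $W(z+\delta,j)=\beta$. The formula is *satisfiable* if some table makes $\Phi$ true at every $z\in\{0,\dots,T-1\}$.

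**Lemma 8.** *Every language in $\mathrm{NTIME}(2^s)$ reduces in time $s^{O(1)}$ to the satisfiability of periodic formulas with $T=O(2^s)$.*

We will store a row number as three digits on three consecutive seats. Swaps between neighbors pass each digit three seats along the table. They only prevent the digit from growing, so the resulting counter may lose value. This is harmless, because a counter that falls back must repeat work and cannot skip any.

**Theorem 9.** *For both paths and cycles, every language in $\mathrm{NTIME}(2^s)$ reduces in time $2^{O(s)}$ to the existence of a stable arrangement with $2^{s/3}s^{O(1)}$ classes and $2^{O(s)}$ agents. Hence, under scaled SH, existence cannot be decided in time $2^{O(k^{3-\varepsilon})}(n+L)^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* Take $(\Phi,T)$ from Lemma 8 and let $K=\lceil(2T)^{1/3}\rceil$. Every row number has three digits in base $K$, indexed $0,1,2$ from the least significant.

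*Instructions.* Each instruction has an integer *shift*. The instructions *begin* and *end* have shift $0$, and *step* has shift $1$. Each occurrence of a literal $(\delta,j,\beta)$ has an instruction *go* with shift $\delta$ and an instruction *read* with shift $-\delta$. We say that this read *asserts* $(j,\beta)$.

A *round* goes through the clauses in order, executes go and then read for one literal of each clause, and finishes with step. A *program* consists of begin, one or more rounds, and end. Programs are exactly the walks from begin to end in the digraph that records which instruction may follow which.

A *variant* $\omega$ is an instruction together with integers $d_0,d_1,d_2\in(-K,K)$ such that $d_0+Kd_1+K^2d_2$ equals its shift. Each instruction has at most four variants, and begin and end have one each.

*The track.* The nodes are the triples $(\omega,i,x)$ with *layer* $i\in\{0,\dots,8\}$ and *entry* $x\in\{0,\dots,K-1\}$. For begin we keep only $x=0$. For end we keep only the entry equal to digit $i\bmod3$ of $T$.

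Arcs go from $(\omega,i,x)$ to $(\omega,i+1,x')$, and from $(\omega,8,x)$ to $(\omega',0,x')$ whenever the instruction of $\omega'$ may follow that of $\omega$. The start node is the layer-$0$ node of begin, and the end node is the layer-$8$ node of end. Every node is its own label. Arcs advance the layer by one modulo $9$, so (T2) holds.

For $a=(\omega,i,x)$, put $\mathrm{in}(a)=x$. Put $\mathrm{out}(a)=x$ if $i\le5$, and $\mathrm{out}(a)=x+d_{i-6}$ if $i\ge6$. Let $M=10K$, and read layers modulo $9$. A label in a layer $i\notin\{1,5\}$, other than $S$ and $E$, has the following base values.

| Layer of $a$ | $i-2$ | $i-1$ | $i+1$ | $i+2$ | other |
|---|---|---|---|---|---|
| Value of $a$ | $M-\mathrm{out}(a)$ | $M+\mathrm{out}(a)$ | $M-\mathrm{in}(a)$ | $M+\mathrm{in}(a)$ | $0$ |

A label in a layer $i\in\{1,5\}$ values labels in layers $i\pm2$ at $M$, and labels $a$ in layers $0$ and $6$ at $2\,\mathrm{in}(a)$. Its other values are zero, except for the following *bonuses*. Whenever $\omega$ asserts $(j,0)$ and $\omega'$ asserts $(j,1)$, then for every $x$:

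- label $(\omega,1,x)$ values $(\omega',4,x)$ at $1$;
- label $(\omega',5,x)$ values $(\omega,2,x)$ at $1$.

A route splits into *blocks* of nine positions, one for each instruction of a program.

*Short clashes.* Consider the two inequalities that define a short clash at positions $t+1$ and $t+2$. For a position outside layers $1$ and $5$, its inequality reads $\mathrm{in}(w_{t+3})>\mathrm{out}(w_t)$. For a position in layer $1$ or $5$, its inequality always holds, since $M>2K$. Layers $1$ and $5$ are not consecutive. Hence a route has no short clash if and only if
$$\mathrm{in}(w_{t+3})\le\mathrm{out}(w_t)\qquad\text{for all }0\le t\le r-3.\tag{1}$$

*Long clashes.* The nonzero values in the table lie strictly between $8K$ and $12K$. An inner position in a layer $i\notin\{1,5\}$ therefore values its own neighbors at more than $16K$ in total. It values the neighbors of a position in any other layer at less than $12K$, since at most one of them lies in layers $i\pm1,i\pm2$. Two inner positions in layer $i$ have identical base values, so they cannot both gain. Thus long clashes involve only layers $1$ and $5$, which proves (T3).

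A position in these two layers values the neighbors of any such position at twice the entry of the neighbor in layer $0$ or $6$, plus a possible bonus. There is no bonus within its own layer. So both positions gain exactly when these two entries agree and both bonuses apply. In other words, a long clash is a block with entries $x_0,\dots,x_8$ asserting $(j,0)$ and a block with entries $x'_0,\dots,x'_8$ asserting $(j,1)$, such that
$$(x_0,x_1,x_2)=(x'_6,x'_4,x'_5).\tag{2}$$

*From a table to a calm route.* Let $W$ satisfy the formula. Execute rounds $z=0,\dots,T-1$, choosing in round $z$ literals that are true at $z$. For each block, the sum of all earlier shifts lies in $[0,2T)$. Write its three digits three times as the entries of the block. Choose the variant given by the digitwise differences to the next block.

Then (1) holds with equality. A block that carries the digits of $y$ and asserts $(j,\beta)$ has $W(y,j)=\beta$, so there is no long clash. The route is calm and has $O(T|\Phi|)$ positions.

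*From a calm route to a table.* Define the *address* of a block as $x_0+Kx_1+K^2x_2$. If the next block has entries $y_0,\dots,y_8$, then (1) gives
$$x_i\ge x_{i+3}\ge x_{i+6}\ge y_i-d_i\qquad(i=0,1,2).$$
So the next address is at most the current address plus the shift. Call the block *lossless* if equality holds. In a lossless block, $x_i=x_{i+3}=x_{i+6}$ for $i=0,1,2$. By (2), two lossless blocks with the same address cannot assert $(j,0)$ and $(j,1)$. Hence there is a table $W$ with $W(y,j)=\beta$ whenever a lossless block with address $y<2T$ asserts $(j,\beta)$.

The first round starts at address $0$, and the end block has address $T$. The shifts in a round sum to $1$, so a round raises the address by at most $1$. For every $z\in\{0,\dots,T-1\}$, some round therefore leads from address $z$ to address $z+1$. All blocks of that round are lossless. For each clause, the round picks a literal $(\delta,j,\beta)$ and asserts $(j,\beta)$ at address $z+\delta$. Thus $\Phi$ is true at $z$, and $W$ satisfies the formula.

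*Size.* We have shown that a calm route exists exactly when the formula is satisfiable, and that one with $\Lambda=O(T|\Phi|)$ positions then exists. The track has $O(K|\Phi|)=2^{s/3}s^{O(1)}$ labels, so Lemma 5 gives the reduction. For $0<\varepsilon<1$, an algorithm as in the statement would decide the language in time $O\big(2^{2^{(1-\varepsilon/4)s}}\big)$, contradicting scaled SH. ∎

## 6 Conclusions and Future Work

On paths and cycles, the difficulty of seating a party is governed by the number of classes, and the number of guests enters only through its logarithm. For arbitrary preference values, the best possible exponent is $k^{1+o(1)}$ for envy-freeness under SH, and $k^{3-o(1)}$ for stability under scaled SH.

Several questions remain. We do not know whether the factor $\log k$ for envy-freeness can be removed, or what the right exponent for stability is under binary preferences. For grids, our exponent for stability grows with the degree of the seats, and it would be interesting to know whether this is necessary.

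## A Omitted Proofs

### A.1 Proof of Theorem 7

For a finite set $V\subseteq\mathbb N^k$, write $\langle V\rangle$ for its non-negative integer combinations. We use Theorem 3.1 of [19]: *if $V$ consists of $m\ge1$ nonzero vectors with entries at most $a$, then $\langle V\rangle$ is a finite union of sets $w+\langle V'\rangle$, where $V'\subseteq V$, $|V'|\le k$, and $w\in\mathbb N^k$ has entries $O(m(k^2a)^{2k+3})$.*

Fix one of the two topologies and assume $n\ge5$. Whether an arrangement is stable depends only on how each class orders the $O(k^2)$ sums of at most two of its values. For one class, this is a sign pattern of $O(k^4)$ linear forms in $k$ variables, and there are $k^{O(k)}$ such patterns. Hence there are $2^{O(k^2\log k)}$ *patterns* for the whole profile.

Fix a pattern. For each cap $\mu$, it determines the window digraph of Section 4.3, which has $Q=k^{O(1)}$ nodes. Call a walk *valid* if it has permitted endpoints and at most $\mu(\tau)$ nodes of each type $\tau$. Let $Y\subseteq\mathbb N^k$ be the set of letter counts of valid walks, over all caps. An instance with this pattern has a stable arrangement exactly when $(n_1,\dots,n_k)\in Y$.

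Take a valid walk. Mark its two ends, one visit to each node it uses, and all visits to nodes whose type has a finite cap. This gives $k^{O(1)}$ marks. While more than $Q$ consecutive positions are unmarked, delete a closed subwalk of length at most $Q$ from among them. What remains is a valid walk of length $k^{O(1)}$ on the same nodes. Let $y_0$ be its letter count.

Let $V$ be the set of letter counts of nonempty closed walks of length at most $Q$ that use only visited nodes with infinite cap. The letter count of the original walk lies in $y_0+\langle V\rangle$. Conversely, inserting such closed walks preserves validity, so $y_0+\langle V\rangle\subseteq Y$.

Since $|V|\le(Q+1)^k$, the cited theorem shows that $Y$ is a union of sets $y+\langle V'\rangle$ in which $y$ has entries $k^{O(k)}$ and $V'$ has at most $k$ vectors with entries at most $Q$. Only $2^{O(k^2\log k)}$ such pairs $(y,V')$ exist.

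For each topology and pattern, the advice lists the pairs with $y+\langle V'\rangle\subseteq Y$. The algorithm computes the pattern of its input and tests whether $(n_1,\dots,n_k)$ lies in a listed set. Each test is an integer program with at most $k$ variables, which takes time $k^{O(k)}L^{O(1)}$ [11]. ∎

### A.2 Proof of Lemma 8

We use the standard method of sorting memory accesses [8] through a routing network [20]. Fix a multitape nondeterministic machine that runs in time $O(2^s)$ and idles after accepting. Let $T=2^\kappa=O(2^s)$ exceed its running time.

The Beneš network [3] on positions $0,\dots,T-1$ has $2\kappa-1$ stages. Each stage is associated with a bit $i$. For every $z$ whose bit $i$ is zero, it has a switch that may exchange the contents of positions $z$ and $z+2^i$. Every permutation is realized by some setting of the switches.

A *record* is a tuple (cell, time, symbol read, symbol written). Row $z$ of the table has $s^{O(1)}$ bits and holds:

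- a non-negative integer, called its index;
- the state and head positions at time $z$, and the transition taken;
- for each tape, the record at position $z$ before and after each stage of the network.

For every $z<T$, we require that the index of row $z+1$ is one more than that of row $z$, and is at most $T$. This forces row $z$ to have index $z$, so the remaining conditions may depend on $z$.

1. The transition in row $z$ is legal for its state. If $z<T-1$, it produces the state and head positions in row $z+1$. Row $0$ has the initial state and head positions, and row $T-1$ has the accepting state.
2. For each tape, the record entering the network at $z$ describes the access made at time $z$. Every switch with lower position $z$ either keeps or exchanges its two records.
3. For each tape, the records leaving the network are sorted by cell and then by time. If a record has the same cell as its predecessor, it reads the symbol that the predecessor wrote. Otherwise, and at position $0$, it reads the initial content of its cell.

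An accepting run gives such a table, by routing each tape's records into sorted order. Conversely, conditions 2 and 3 ensure that every transition reads the current contents of its cells, so condition 1 describes an accepting run.

The conditions at $z$ involve only row $z$ and the rows $z+2^i$ with $0\le i<\kappa$. They are checked by one circuit of size $s^{O(1)}$, the same for all $z$, with the input built in. Add a column to the table for each gate, and let $\Phi$ be the usual CNF stating that the gate values are correct and the output is true. ∎
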